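# Training on Small Subgraphs: Optimal Dependence on Depth and Density for Linear Multi-Order Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a graph classifier on sampled subgraphs reduces the amount of data it must process. We determine how small these subgraphs can be, in the worst case, for linear multi-order networks such as SMaRS-GNN. The networks use $K$ propagation orders, and an $N$-vertex graph has minimum degree at least $\beta N$ and bounded features of fixed dimension. The classifiers have bounded VC dimension and are stable under Gram-matrix perturbations of size $\varepsilon$. Put $M=K/(\beta\varepsilon^2)$. Given a uniform $m$-vertex induced subgraph of each of $n$ labeled graphs, the optimal full-graph error, in excess of the best margin error in the class, is of order

$$\exp\Big\{-\Theta\Big(\min\Big\{\log n,\ \sqrt{m\log n/M},\ m/\sqrt M\Big\}\Big)\Big\}.$$

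The upper bound uses a training rule with signed weights. The lower bound applies to every learner when $\beta$ and $\varepsilon$ are small and $N\gtrsim M\log n$. Subgraphs with $\Theta(M\log n)$ vertices are necessary and sufficient for the $n^{-1/2}$ rate, which the SMaRS-GNN analysis certifies only at size $n^{3/2}$. Predicting from a subgraph takes $\Theta(M)$ vertices. With exponentially many training graphs, training to a fixed accuracy takes only $\Theta(\sqrt M)$.

## 1 Introduction

The cost of graph learning grows with the size of the graphs and with the number of propagation steps. SMaRS-GNN (Anonymous, 2026), whose paper we call the SMaRS paper, lowers this cost by training on random induced subgraphs, or *views*, and predicting on full graphs. Its theory shows that a large enough view reproduces the feature Gram matrices of its parent, and derives a bound on full-graph risk from this.

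Training, however, only requires an accurate risk averaged over many graphs. This may be available when no single view resembles its parent. Three obstacles stand in the way of using much smaller views.

1. The loss is a nonlinear function of the Gram matrices, so sampling errors do not cancel across graphs.
2. A view with fewer than $K$ vertices contains no path of length $K$.
3. If $\beta m\ll1$, most sampled vertices may be isolated, and their degree normalization cannot be estimated individually.

We find the exact extent to which these obstacles can be overcome. There are three contributions.

- We construct a training rule whose view size can be as small as $\sqrt{K/\beta}/\varepsilon$, up to a constant. It needs no bound on the ratio of degrees and no large sampled degree.
- We prove a lower bound with the same error exponent, up to constant factors, jointly in $n,m,K,\beta,\varepsilon$. It uses two singular-pooling networks that satisfy the gap and orientation conditions of the SMaRS paper.
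- We show that the view size needed for the $n^{-1/2}$ rate is logarithmic in $n$, and that this cannot be improved even with noiseless labels.

**Relation to prior work.** Transferability theory compares the outputs of one network on graphs of different sizes (Ruiz et al., 2020; Levin et al., 2025). Wang et al. (2026) study the bias of the training objective caused by message passing on induced subgraphs. We optimize over all uses of the views, including sizes at which output preservation is impossible.

The closest statistical results concern $n$ coins, each tossed $m$ times. Tian et al. (2017) and Vinayak et al. (2019) recover the distribution of the biases at Wasserstein rates $1/m$ and $1/\sqrt{m\log n}$, in their respective ranges of $m$. Our dependence on $\varepsilon$ and $n$ has this shape, and our lower bound uses the moment-matching method of these papers and of Wu & Yang (2016). Learning from corrupted inputs has been studied through unbiased estimation (Cesa-Bianchi et al., 2010), through deconvolution (Loustau & Marteau, 2015), and under coordinate erasures (*Learning with Erasures*, 2026). The new issue here is depth and density. A single unbiased random-walk estimate of a Gram entry takes about $K/\beta$ vertices, which can far exceed the whole view.

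Our tools include the Poisson estimator (see Beskos et al., 2006) and the Chebyshev expansion of a monomial (see Sachdeva & Vishnoi, 2014). Apers & Sarlette (2019) use the latter to accelerate Markov chains quadratically on a quantum computer. Walks are simulated from random edge streams by Kallaugher et al. (2022); we use a simpler simulation from vertex samples.

## 2 Signed Subgraph Training

### 2.1 Multi-order scores

Let $G$ be a simple undirected graph with $N$ vertices, adjacency matrix $A$, degrees $d_i$, and features $X\in\mathbb R^{N\times p}$. Set $\mathcal L_{ii'}=A_{ii'}/\sqrt{d_id_{i'}}$. The *Gram profile* of $G$ is

$$\mathbf Q(G)=(Q_1,\dots,Q_K),\qquad Q_k=X^\top\mathcal L^{2k}X/N.$$

On $K$-tuples of symmetric matrices we use the norm $\|\mathbf Q\|=\max_k\|Q_k\|_{\rm op}$. A *score* is a real function of such a tuple. With unit pooling scale, the logit difference of a binary SMaRS-GNN is the score

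$$f(\mathbf Q)=w^\top\sum_{k=1}^K\alpha_k\,v_1(W_A^\top Q_kW_A)+b_o.\tag{1}$$

Here $v_1$ is the unit leading eigenvector, oriented to have positive inner product with a fixed unit anchor. For a random labeled graph $(G,Y)$ with $Y\in\{\pm1\}$, write

$$\operatorname{err}_\nu(f)=\mathbb P\{Yf(\mathbf Q(G))\le\nu\}.$$

Thus $\operatorname{err}_0$ is the classification error on full graphs.

### 2.2 Observations and conditions

There are $n\ge3$ independent labeled graphs, each with at least $m$ vertices. For each, the learner sees the label, the number $N$, and the subgraph induced by $m$ uniformly sampled vertices with their inherited features. Fix $\beta,\varepsilon,\nu\in(0,1]$ and a score class $\mathcal F$, all known to the learner. We assume the following, together with the usual measurability conditions.

**(C1)** Almost surely, $\min_i d_i\ge\beta N$ and every row of $X$ has norm at most one.

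**(C2)** Almost surely, $|f(\mathbf Q')-f(\mathbf Q(G))|\le\nu/2$ for all $f\in\mathcal F$ and all $\mathbf Q'$ with $\|\mathbf Q'-\mathbf Q(G)\|\le\varepsilon$.

**(C3)** The sets $\{(\mathbf Q,y):yf(\mathbf Q)\le\nu/2\}$, $f\in\mathcal F$, have VC dimension at most $V$, where $V\ge1$.

Condition (C2) follows from the uniform conditions used for risk transfer in the SMaRS paper. A perturbation of operator norm $\varepsilon$ moves a leading eigenvector with gap $\delta$ by at most $2\sqrt2\,\varepsilon/\delta$, up to sign (Yu et al., 2015). Suppose that $\|W_A\|_{\rm op}\le1$, that $\|w\|_2\sum_k|\alpha_k|\le1$, and that all gaps and anchor alignments are at least $\delta$ and $\zeta$. Then (C2) holds with

$$\varepsilon=\delta\min\{\nu,\zeta\}/6.\tag{2}$$

With a semialgebraic rule for ties, the scores (1) form a semialgebraic family, so $V$ is finite (Goldberg & Jerrum, 1995).

The *excess error* of a learner $\widehat f$ is $\mathbb E\operatorname{err}_0(\widehat f)-\inf_{f\in\mathcal F}\operatorname{err}_\nu(f)$.

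### 2.3 The training rule

**Algorithm 1: Signed subgraph training**

1. Convert view $i$ into a real weight $\omega_i$ and a synthetic profile $\widetilde{\mathbf Q}_i$, using Theorem 3.1.
2. Choose $\widehat f\in\mathcal F$ minimizing $n^{-1}\sum_i\omega_i\mathbf 1\{y_if(\widetilde{\mathbf Q}_i)\le\nu/2\}$.
3. Predict on a full graph by the sign of $\widehat f(\mathbf Q(G))$.

The weights can be negative. An individual synthetic profile may be far from the truth, but such profiles cancel in the weighted average.

## 3 Theoretical Results

Throughout,

$$M=\frac{K}{\beta\varepsilon^2},\qquad \Psi=\min\Big\{\log n,\ \sqrt{\frac{m\log n}{M}},\ \frac m{\sqrt M}\Big\}.$$

The letters $c,C$ denote positive absolute constants that may change between occurrences. The constant $C_p\ge2$ depends only on $p$. Proofs are in Appendices A and B.

### 3.1 Simulating the Gram profile

**Theorem 3.1 (Signed simulation).** *Let $\ell\ge1$ and $m\ge C_p\ell\sqrt M$. There is a randomized map from a view and $N$ to a pair $(\omega,\widetilde{\mathbf Q})$ with the following property. For each graph $G$ satisfying (C1), there is a probability law $\mu_G$ such that*

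$$\mu_G\{\mathbf Q':\|\mathbf Q'-\mathbf Q(G)\|>\varepsilon\}\le e^{-\ell},$$

$$\sup_{|\varphi|\le1}\Big|\mathbb E[\omega\varphi(\widetilde{\mathbf Q})]-\int\varphi\,d\mu_G\Big|\le2e^{-\ell},\qquad \mathbb E\omega^2\le\exp(C_p^2\ell^2M/m).$$

*If $m\ge C_p^2\ell M$, one can take $\omega=1$ and $\widetilde{\mathbf Q}\sim\mu_G$.*

**Remark.** Each factor of $M$ is reduced to its square root by a separate device. Deconvolution handles $\varepsilon^{-2}$. A Chebyshev expansion shortens the walks and handles $K$. A polynomial correction of regularized degrees handles $\beta^{-1}$. Each reduction increases the variance of $\omega$.

### 3.2 From simulation to full-graph risk

**Theorem 3.2 (Risk transfer).** *Under (C1)–(C3), Algorithm 1 with a suitable $\ell$ has excess error at most $C\sqrt V\,e^{-\Psi/(2C_p)}$. If $m\ge C_p^2M\log n$, its version with $\omega=1$ has excess error at most $C\sqrt{V/n}$.*

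When $\Psi<2C_p$, the first bound is trivial and any output is allowed.

**Remark (Comparison with SMaRS-GNN).** Condition (G2) of the SMaRS paper asks that the logit error and its failure probability both be $O(n^{-1/2})$. For $m\le N/2$, its Gram bound at failure probability $\eta_g$ is of order at least $(\eta_gm)^{-1/2}$. That bound therefore certifies (G2) only for $m\gtrsim n^{3/2}$. Since $\operatorname{err}_\nu$ is at most twice the ramp risk at margin $2\nu$, the approximation assumption of that paper at this margin gives $\inf_f\operatorname{err}_\nu(f)=O(n^{-1/2})$. For fixed $M,p,V$, Theorem 3.2 then yields the same classification rate with $m=O(\log n)$.

**Remark (Sparse graphs).** Suppose all graphs have $N$ vertices and no isolated vertex, and let $m=\rho N$. Taking $\beta=1/N$ gives $\Psi=\min\{\log n,\varepsilon\sqrt{\rho\log n/K}\}$ whenever $\log n\le m$. At any fixed sampling ratio, a prescribed excess error is therefore attained on all large graphs with a number of training graphs independent of $N$. This addresses, for a modified training rule, the sparse case left open in the SMaRS paper.

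### 3.3 Limits for every learner

**Theorem 3.3 (Lower bounds).** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $K\ge1$, let $\beta,\delta,\nu\in(0,c_0]$, and put $\varepsilon=\delta\nu/6$. Let $N\ge\max\{m,C_0M\log n\}$ be a multiple of $8$. There are a class $\mathcal F$ of two networks (1), with $p=2$, and a family of $N$-vertex graphs on which all gaps are at least $\delta$, all alignments are at least $1/\sqrt2$, and (C1)–(C3) hold with $V=1$. For populations on this family:*

*(a) Every learner has excess error at least $\frac18e^{-C\Psi}$ for some population.*

*(b) If $m\le cM\log n$, every learner has expected error at least $\frac18n^{-1/4}$ for some population with $\min_{f\in\mathcal F}\operatorname{err}_\nu(f)=0$.*

*(c) If $m\le cM$, there is a population on which both networks have zero margin error, but every rule that predicts the label from a view has error at least $1/3$.*

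*In (a) and (b), the learner may output any classifier of full graphs.*

**Corollary 3.4 (Optimal view size).** *Fix $p\ge2$ and $V$, and take $\beta,\nu,\varepsilon$ as in Theorem 3.3. Let $0<\eta\le1/16$ and $n\ge\eta^{-C'}$. The smallest view size at which excess error $\eta$ is attainable for all classes and populations satisfying (C1)–(C3) is of order*

$$\sqrt{\frac K\beta}\,\frac{\log(1/\eta)}{\varepsilon}+\frac K\beta\,\frac{\log^2(1/\eta)}{\varepsilon^2\log n}.$$

*The constant $C'$ and the implied constants depend only on $p$ and $V$.*

**Remark (Training and prediction).** By Theorem 3.3(c) and the last assertion of Theorem 3.1, $\Theta(M)$ vertices are necessary and sufficient to reproduce a prediction with margin $\nu$ from a view. Training to a fixed accuracy saves a factor of order $\min\{\log n,\sqrt M\}$, and no more.

## 4 A Hard Family of Graphs

Divide the vertices into sets $V_+,V_-$ of size $N/8$, hub sets $H_+,H_-$ of size $\lceil\beta N\rceil$, a reference clique of size $N/4$, a set of $N/4$ *slots*, and a spare clique containing the rest. Join $V_+$ completely to $H_+$, and $V_-$ completely to $H_-$. A slot is either a *bridge*, adjacent to all of $V_+\cup V_-$, or is adjacent to all of the spare clique. For small $c_0$, every degree is at least $\beta N$.

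Put $\beta'=4\lceil\beta N\rceil/N\in[4\beta,8\beta]$, $t_*=\beta'/K$, and $z_*=(1+1/K)^{-K}\le1/2$. Choose $a,b>0$ with $b^2-a^2=z_*$ and $ab=2\delta$. The features are $(\pm1,0)$ on $V_\pm$, $(a,b)$ on the reference clique, and zero elsewhere. Since $a^2+b^2=(z_*^2+16\delta^2)^{1/2}\le1$, condition (C1) holds.

Let $t$ be the fraction of slots that are bridges. The vector $\mathbf 1_{V_+}-\mathbf 1_{V_-}$ is an eigenvector of $\mathcal L^2$ with eigenvalue $\beta'/(\beta'+t)$. With $z_k=(1+t/\beta')^{-k}$, it follows that

$$Q_k=\frac14\begin{pmatrix}z_k+a^2&ab\\ab&b^2\end{pmatrix}=\frac{\operatorname{tr}Q_k}{2}I+\frac18\begin{pmatrix}z_k-z_*&4\delta\\4\delta&z_*-z_k\end{pmatrix}.$$

The gap is at least $\delta$. The leading eigenvector has positive entries, so its alignment with the anchor $(1,1)/\sqrt2$ is at least $1/\sqrt2$.

Take $W_A=I$, $w=(1,-1)/\sqrt2$, $\alpha_K=1$, all other $\alpha_k=0$, and $b_o=\pm2\nu$. The two scores are

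$$f_\pm=\phi(t)\pm2\nu,\qquad \phi(t)=\sin\Big(\frac12\arctan\frac{z_K-z_*}{4\delta}\Big).\tag{3}$$

Condition (C2) follows from (2), and two sets have VC dimension at most one.

Near $t_*$, bridges make up a fraction of order $\beta/K$ of the graph, and a relative change of order $\varepsilon$ in their number reverses the prediction. This is the origin of the scale $M$.

## 5 Discussion

Views that are too small to predict their parents' labels can still train a full-graph classifier. For linear multi-order networks, we have determined the worst-case exchange between view size and number of graphs.

The square-root size requires $\log n\gtrsim\sqrt M$, so at practical sample sizes the saving is a factor of order $\log n$. The results are statistical, and we do not claim that step 2 of Algorithm 1 is efficient. The lower bound assumes that parent degrees are not supplied with the view, and its graphs have large degrees. Sharp bounds for bounded-degree graphs, growing feature dimension, and nonlinear propagation are not obtained here.

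## AI Use Statement

This manuscript and its proofs were produced by an AI system.

## Reproducibility Statement

No experiments are used. The appendices contain all proofs and state the external results they rely on.

## References

Anonymous. SMaRS-GNN: A scalable and robust graph neural network integrating higher-order information. Submission to ICLR 2027, 2026.

S. Apers and A. Sarlette. Quantum fast-forwarding: Markov chains and graph property testing. *Quantum Information and Computation*, 19, 2019.

A. Beskos, O. Papaspiliopoulos, G. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 68, 2006.

R. P. Boas. *Entire Functions*. Academic Press, 1954.

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Online learning of noisy data with kernels. *COLT*, 2010.

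P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

J. Kallaugher, M. Kapralov, and E. Price. Simulating random walks in random streams. *SODA*, 2022.

*Learning with Erasures*. arXiv:2612.39885, 2026.

E. Levin, Y. Ma, M. Díaz, and S. Villar. On transferring transferability: Towards a theory for size generalization. arXiv:2505.23599, 2025.

S. Loustau and C. Marteau. Minimax fast rates for discriminant analysis with errors in variables. *Bernoulli*, 21, 2015.

L. Ruiz, L. Chamon, and A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. *NeurIPS*, 2020.

S. Sachdeva and N. Vishnoi. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 9, 2014.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

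A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

C. Wang, A. Vialle, R. Vaysse, and T. Bonald. Implicit regularization of mini-batch training in graph neural networks. arXiv:2605.22480, 2026.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

Y. Yu, T. Wang, and R. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102, 2015.

## A Upper Bounds and Proofs

### A.1 Setting and sampling primitives

Fix $G$ satisfying (C1). Write $u_i=d_i/N$, $U=\operatorname{diag}(u_i)$, and $P=U^{-1}A/N$, so that $\mathcal L=U^{1/2}PU^{-1/2}$. Put $\langle v,v'\rangle=N^{-1}\sum_iv_iv_i'$. Let $x,x'$ be two columns of $X$. Their entries lie in $[-1,1]$, so $|\langle x,Bx'\rangle|\le\|B\|_{\rm op}$ for every complex matrix $B$.

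A view supplies $m$ independent uniform vertices, which we call *draws*, together with their features and mutual adjacencies. Indeed, after $l$ distinct vertices have been drawn, repeat a uniformly chosen one with probability $l/N$, and otherwise take a random unused vertex of the view.

A *stream* is a sequence of draws, generated when needed and placed at the times of a rate-one Poisson process. For a parameter $\gamma\in[0,1]$, add independent *alarms* at rate $\gamma$. A *signal* for vertex $i$ is an alarm or a drawn neighbor of $i$. Signals have rate $u_i+\gamma$. The number $\mathcal N$ of draws read while waiting for a signal is dominated by a geometric variable with parameter $(\beta+\gamma)/2$. Hence, conditionally on the past,

$$\mathbb E e^{(\beta+\gamma)\mathcal N/8}\le4/3.\tag{4}$$

The same bound holds for $\mathcal N=1$.

The time $\mathsf t_i$ of the second signal satisfies $\mathbb E\mathsf t_i^s=(u_i+\gamma)^{-s}\Gamma(2+s)$ for $s>-2$. Set $a_i^+=\mathsf t_i^{-1/2}/\Gamma(3/2)$ and $a_i^-=\mathsf t_i^{1/2}/\Gamma(5/2)$. Then

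$$\mathbb Ea_i^\pm=(u_i+\gamma)^{\pm1/2},\qquad \mathbb E(a_i^+)^2=\frac4\pi(u_i+\gamma),\qquad \mathbb E(a_i^-)^2=\frac{32}{9\pi(u_i+\gamma)}.\tag{5}$$

In Sections A.2–A.4, $r$ is a power of two, $j\ge0$ is an integer, $J=j+1$, and

$$F=\langle x,(I-\mathcal L^{2r})^jx'\rangle\in[-1,1].$$

Section A.5 recovers all propagation orders from these quantities.

### A.2 An unbiased estimator

**Lemma A.1.** *There is an estimator $Z$, reading a random number $\mathcal N$ of draws, with $\mathbb EZ=F$, $\mathbb EZ^2\le4$, and $\mathbb Ee^{\mathcal N/s_0}\le2$, where $s_0=CJ^4r/\beta$.*

*Proof.* Take $\gamma=0$. A walker that scans a stream and moves to each draw adjacent to its current position performs a simple random walk on $G$. Let $(\widehat Yv)_i$ be the value of $v$ after $2r$ moves from $i$, using one stream for all starting vertices. Then $\mathbb E\widehat Y=P^{2r}$.

Put $\|v\|_u^2=\langle v,Uv\rangle$. Stationarity of $u$ gives $\mathbb E\|\widehat Yv\|_u^2=\|v\|_u^2$. In this inner product $P^{2r}$ is self-adjoint with spectrum in $[0,1]$. For $j\ge1$, an average $\overline Y$ of $j$ independent copies of $\widehat Y$ therefore satisfies

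$$\mathbb E\|(I-\overline Y)v\|_u^2\le\|(I-P^{2r})v\|_u^2+\|v\|_u^2/j\le(1+1/j)\|v\|_u^2.$$

Take independent averages $\overline Y_1,\dots,\overline Y_j$, two further streams for $a^+$ and $a^-$, and a draw $i_0$. Set

$$Z=x_{i_0}a^+_{i_0}\big[(I-\overline Y_1)\cdots(I-\overline Y_j)(a^-x')\big]_{i_0},$$

where $a^-x'$ is the entrywise product. Independence and (5) give $\mathbb EZ=F$ and $\mathbb EZ^2\le(4/\pi)\,e\,(32/9\pi)<4$.

Evaluate this expression from left to right. Each of its $j^2+2$ streams is queried from at most $J^j$ starting vertices, and these are independent of that stream. The number of draws read from a stream is the maximum over these vertices of a sum of at most $2r$ waits. Bounding the exponential of the maximum by the sum of the exponentials, (4) gives

$$\mathbb Ee^{\beta\mathcal N/8}\le\tfrac43\big\{J^j(4/3)^{2r}\big\}^{j^2+2}\le e^{CJ^4r}.$$

Jensen's inequality completes the proof. □

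### A.3 Reducing depth and waiting times

For $\gamma\in[0,1]$, put $\widetilde U=U(U+\gamma I)^{-1}$ and $\widetilde{\mathcal L}=\widetilde U^{1/2}\mathcal L\widetilde U^{1/2}$. A *word* is a product of these two matrices, and its length is the number of factors.

**Lemma A.2 (Products of words).** *Let $E\ge1$. Consider a product of $s\le E$ forms $\langle x,\mathsf wx'\rangle$ whose words have total length at most $E$. It has an estimator with at most $CE/(\beta+\gamma)$ draws, second moment at most $2^s$, and absolute bias at most $e^{-E}$.*

*Proof.* We have $\mathsf w=(U+\gamma I)^{1/2}\mathsf w'(U+\gamma I)^{-1/2}$, where $\mathsf w'$ replaces each $\widetilde{\mathcal L}$ by $\widetilde UP$. Start at a draw $i_0$ and read the word from left to right. For each letter, wait for a signal at the current vertex. If it is an alarm, output zero. Otherwise stay in place for the letter $\widetilde U$, and move to the drawn neighbor for the letter $\widetilde{\mathcal L}$. On finishing at $i_1$, output $x_{i_0}a^+_{i_0}a^-_{i_1}x'_{i_1}$, using fresh streams.

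This is unbiased for the form. By (5), its second moment is at most

$$\frac{128}{9\pi^2N}\sum_{i,i'}\frac{(u_i+\gamma)\mathsf w'_{ii'}}{u_{i'}+\gamma}\le2.$$

The inequality holds because both nonnegative matrices $\widetilde U$ and $\widetilde UP$ map the row vector $(u_i+\gamma)_i$ to the smaller vector $(u_i)_i$.

Multiply $s$ independent estimators. They use at most $6E$ waits and initial draws in total. By (4), more than $CE/(\beta+\gamma)$ draws are needed with probability at most $e^{-4E}$. Output zero on that event. By Cauchy–Schwarz, the bias is at most $2^{s/2}e^{-2E}\le e^{-E}$. □

The *mass* of a linear combination is the sum of the absolute values of its coefficients. To estimate a linear combination we use the same draws for all terms. The bounds on bias and on $L^2$ norm are then multiplied by at most the mass.

We also use the following consequence of Cauchy's estimate. If a function is analytic on $|z|\le e$ and bounded there by $B$, its Taylor polynomial of degree $t$ has error at most $Be^{-t}$ at $z=1$.

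**Lemma A.3 (Powers).** *Let $D\ge1$ and $0\le s\le D$ be integers, and let $1\le\tau\le\sqrt{r/\beta}$. There is an estimator of $F^s$ with at most $C_1JDr/(\beta\tau)$ draws, second moment at most $e^{CJD\tau}$, and absolute bias at most $e^{-2D}$. Here $C_1$ is absolute.*

*Proof.* We first shorten the walks and then shorten the waits.

*Shortening the walks.* Let $h$ be the largest power of two not exceeding $\min\{\tau^2,r\}$. Put $b=r/h$ and $y=\mathcal L^{2b}$. Let $S$ be a sum of $h$ independent uniform signs, and let $T_l$ be the Chebyshev polynomial of degree $l$. The identity $\cos^h\vartheta=\mathbb E\cos(S\vartheta)$ gives $y^h=\mathbb ET_{|S|}(y)$. Define

$$F(z)=\Big\langle x,\Big(I-\mathbb E\big[z^{\lceil|S|/\sqrt h\rceil}T_{|S|}(y)\big]\Big)^jx'\Big\rangle,$$

so that $F(1)=F$. Since $\|T_l(y)\|_{\rm op}\le1$ and $\mathbb Ee^{1+|S|/\sqrt h}\le2e^{3/2}<9$, we have $|F(z)|\le10^j$ for $|z|\le e$. Truncating $F(z)^s$ at degree $6JD$ therefore changes its value at $1$ by at most $e^{-3D}$.

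Put $H=\lceil6JD\sqrt h\rceil$. In each retained term, the Chebyshev degrees sum to at most $H$. The monomial coefficients of $T_l$ have mass at most $3^l$. The truncated value is thus a linear combination, of mass at most $2^{jD}3^H\le e^{2H}$, of products

$$\Pi=\prod_{i=1}^s\langle x,\mathcal L^{e_i}x'\rangle,\qquad \sum_ie_i\le2bH.$$

It suffices to estimate each $\Pi$ with bias at most $e^{-5H}$, within the stated bounds on draws and second moment. Indeed, $e^{-3D}+e^{-3H}\le e^{-2D}$ and $H\le7JD\tau$.

If $\tau\le\sqrt r$, apply Lemma A.2 with $\gamma=0$ and $E=5bH$. Since $h>\tau^2/2$, it uses at most $CJDr/(\beta\tau)$ draws, as required.

*Shortening the waits.* Now let $\tau>\sqrt r$, so that $h=r$ and $b=1$. Put $\tau'=\tau/\sqrt r$ and $\gamma=\beta\tau'^2\le1$. The diagonal entries of $\widetilde U$ lie in $[1/(2\tau'^2),1]$. We need a polynomial $q$ of degree at most $C\tau'$ and mass at most $e^{C\tau'}$ such that

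$$0.95\le\sqrt v\,q(v)\le1\qquad\text{on this interval}.\tag{6}$$

Take the Fejér mean of order $l_0$ of $\operatorname{sign}(\sin\vartheta)$:

$$\frac4\pi\sum_{l<l_0,\ l\text{ odd}}\Big(1-\frac l{l_0}\Big)\frac{\sin l\vartheta}{l}.$$

The Fejér kernel is a probability density with mass at most $\pi/(l_0\vartheta)$ outside $[-\vartheta,\vartheta]$. For $0<\vartheta\le\pi/2$, the mean therefore lies in $[1-2\pi/(l_0\vartheta),1]$. For odd $l$ we have $\sin l\vartheta=\pm T_l(\sin\vartheta)$, so the mean equals $\sqrt v\,q(v)$ with $v=\sin^2\vartheta$ and $q$ a polynomial. The choice $l_0=\lceil200\tau'\rceil$ gives (6) and the bounds on degree and mass.

Define

$$R(z)=q(\widetilde U)\big\{I-z(I-\widetilde Uq(\widetilde U)^2)\big\}^{-1/2},\qquad \mathcal L(z)=R(z)\widetilde{\mathcal L}R(z).$$

By (6), these functions are analytic on $|z|\le e$, where $\|\widetilde U^{1/2}R(z)\|_{\rm op}^2\le(1-e/10)^{-1}<2$. Hence $\|\mathcal L(z)\|_{\rm op}\le2$. Also $R(1)=\widetilde U^{-1/2}$, so $\mathcal L(1)=\mathcal L$.

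Replace $\mathcal L$ by $\mathcal L(z)$ in $\Pi$ and truncate at degree $8H$. The error at $1$ is at most $4^He^{-8H}\le e^{-6H}$. There are at most $4H$ factors $R(z)$, and the Taylor coefficients of $(1-t)^{-1/2}$ lie in $[0,1]$. A total degree of at most $8H$ can be distributed among these factors in at most $2^{12H}$ ways. After expanding $q$, the truncated value is therefore a combination of products of $s$ forms. Its mass is at most $e^{CH\tau'}$, and each product has total word length at most $CH\tau'$.

Apply Lemma A.2 with $E$ a sufficiently large constant multiple of $H\tau'$. This adds bias at most $e^{-6H}$, for a total of at most $e^{-5H}$. The second moment is at most $e^{CH\tau'}\le e^{CJD\tau}$. The number of draws is at most $CH\tau'/\gamma\le CJDr/(\beta\tau)$. □

### A.4 Simulating one coordinate

For a random pair $(\omega,\xi)$, call $\mathbb E[\omega\mathbf 1\{\xi\in\cdot\}]$ its *signed law*. The norm $\|\cdot\|_1$ of a signed measure is its total absolute mass.

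**Proposition A.4.** *Let $0<\sigma\le1$, let $\ell\ge1$ be an integer, and put $B=C_2J^3\ell\sqrt{r/\beta}/\sigma$ for a sufficiently large absolute $C_2$. For each real $m\ge B$, at most $m$ draws suffice to produce $(\omega,\xi)$ such that:*

- *$\mathbb E\omega^2\le e^{B^2/m}$;*
- *the signed law is within $e^{-\ell}$ in norm of a probability law $\mu$ with $\mu\{|\xi-F|>\sigma\}\le e^{-\ell}$.*

*If $m\ge B^2/\ell$, one can take $\omega=1$ and $\xi\sim\mu$.*

*Proof.* Let $g$ be the probability density proportional to $\{\sin(4t/\sigma)/(4t/\sigma)\}^{2\ell}$. It is entire of exponential type $\Omega=8\ell/\sigma$. Its mass outside $[-\sigma,\sigma]$ is at most $e^{-\ell}$, because $\int_4^\infty z^{-2\ell}dz\le4^{-\ell}$ and $\int_0^1(\sin z/z)^{2\ell}dz\ge0.7^\ell$.

We use the Bernstein and Bernstein–Szegő inequalities (Boas, 1954, Chapter 11). If $\psi$ is entire of exponential type at most $\Omega$ and integrable on $\mathbb R$, then for real $a$,

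$$\|\psi'\|_1\le\Omega\|\psi\|_1,\qquad \|\psi+a\psi'\|_1\le(1+a^2\Omega^2)^{1/2}\|\psi\|_1.\tag{7}$$

In particular, $g(\cdot-F)=\sum_s(-F)^sg^{(s)}/s!$ in $L^1$.

It suffices to construct a random real function $\Lambda$ with

$$\|\mathbb E\Lambda-g(\cdot-F)\|_1\le e^{-\ell},\qquad \mathbb E\|\Lambda\|_1^2\le e^{B^2/m}.$$

Given $\Lambda$, draw $\xi$ from the density $|\Lambda|/\|\Lambda\|_1$ and set $\omega=\|\Lambda\|_1\operatorname{sign}\Lambda(\xi)$. If $\Lambda=0$, set $\omega=\xi=0$.

*Large views: $m\ge8s_0\Omega$.* Put $\lambda=m/(8s_0)\ge\Omega$. Take a Poisson$(\lambda)$ number of independent copies $Z_i$ from Lemma A.1, and set

$$\Lambda=\prod_i\Big(1-\frac{Z_i}{\lambda}\frac d{dt}\Big)g.$$

Then $\mathbb E\Lambda=\exp(-F\,d/dt)g=g(\cdot-F)$. By (7),

$$\mathbb E\|\Lambda\|_1^2\le\mathbb E\prod_i(1+\Omega^2Z_i^2/\lambda^2)\le e^{4\Omega^2/\lambda}\le e^{B^2/m}.$$

The total number $\mathcal N$ of draws satisfies $\mathbb Ee^{\mathcal N/s_0}\le e^\lambda$, so $\mathbb P\{\mathcal N>m\}\le e^{-7\lambda}$. Replace $\Lambda$ by zero on this event. By Cauchy–Schwarz, its mean changes in $L^1$ by at most $e^{2\Omega^2/\lambda-7\lambda/2}\le e^{-\ell}$.

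*Small views: $B\le m<8s_0\Omega$.* Put $D=\lceil8\Omega\rceil$ and $\tau=\max\{1,C_1JDr/(\beta m)\}$. Since $m\ge B$, we have $\tau\le\sqrt{r/\beta}$. Lemma A.3 gives estimators $\widehat F_s$ of $F^s$ for $s\le D$, all computed from the same $m$ draws. Set

$$\Lambda=\sum_{s=0}^D(-1)^s\widehat F_s\,g^{(s)}/s!.$$

By (7), the error in its mean is at most $e^{\Omega-2D}+\sum_{s>D}(e\Omega/s)^s\le e^{-\ell}$. By Minkowski's inequality, $\mathbb E\|\Lambda\|_1^2\le e^{2\Omega+CJD\tau}$. The inequality $m<s_0D$ gives $\tau\le CJ^4Dr/(\beta m)$. The last exponent is therefore at most $CJ^5D^2r/(\beta m)\le B^2/m$.

*Unit weights.* Let $m\ge B^2/\ell$. Take the median of $O(\ell)$ averages, each of $\lceil32/\sigma^2\rceil$ copies of $Z$. By the Chebyshev and Hoeffding inequalities, it is within $\sigma$ of $F$ except with probability $e^{-\ell}/2$. It needs more than $m$ draws with probability at most $2^{C\ell/\sigma^2}e^{-m/s_0}\le e^{-\ell}/2$. Output zero in that case, and let $\mu$ be the law of the output. □

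### A.5 All orders and risk transfer

*Proof of Theorem 3.1.* For $k<16$ take $r=1$. For $k\ge16$ take the power of two $r$ with $8\le k/r<16$. Put $\theta=k/r$. Since $\mathcal L^{2r}$ has spectrum in $[0,1]$,

$$\mathcal L^{2k}=\sum_{j\ge0}(-1)^j\binom\theta j(I-\mathcal L^{2r})^j,\qquad \Big|\binom\theta j\Big|\le C_3J^{-9}.\tag{8}$$

For integer $\theta<16$ the series terminates. For $\theta\in[8,16)$, the coefficient bound follows for large $j$ from $|\binom\theta j|=\Gamma(j-\theta)/(|\Gamma(-\theta)|\,j!)$, since $1/\Gamma$ is bounded on compact sets.

Introduce a coordinate $\iota$ for each unordered pair of feature columns (equal columns allowed), each power of two $r\le K$, and each $j\ge0$. Assign it

$$\sigma_\iota=\frac{\varepsilon J^7}{2C_3p},\qquad \ell_\iota=\big\lceil\ell+\log(4p^2J^2K/r)\big\rceil.$$

Then $\sum_\iota e^{-\ell_\iota}\le e^{-\ell}$. If $\sigma_\iota>1$, use the estimate zero with weight one; its error is below $\sigma_\iota$. Only finitely many coordinates remain. Their parameters $B_\iota$ in Proposition A.4 have sum $B_*$ bounded by a constant depending on $p$ times

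$$\frac{\ell}{\varepsilon\sqrt\beta}\sum_{J\ge1}J^{-3}\sum_{r=2^i\le K}\sqrt r\,\log(eK/r).$$

The inner sum is $O(\sqrt K)$, so $B_*\le C_p\ell\sqrt M$.

Apply Proposition A.4 to these coordinates independently, giving coordinate $\iota$ a budget of $mB_\iota/B_*\ge B_\iota$ draws. Let $\omega$ be the product of the weights, and form $\widetilde{\mathbf Q}$ by inserting the estimates into (8). Then $\mathbb E\omega^2\le e^{B_*^2/m}$.

The product of the signed laws differs in norm from the product of the probability laws by at most $\prod_\iota(1+e^{-\ell_\iota})-1\le2e^{-\ell}$. Let $\mu_G$ be the image of the latter product. With probability at least $1-e^{-\ell}$ under this product, every coordinate has error at most $\sigma_\iota$. Every entry of every $Q_k$ then has error at most $\sum_JC_3J^{-9}\varepsilon J^7/(2C_3p)\le\varepsilon/p$. The operator-norm error is thus at most $\varepsilon$.

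Unit weights require $\sum_\iota B_\iota^2/\ell_\iota\le B_*^2/\ell\le C_p^2\ell M$ draws. □

*Proof of Theorem 3.2.* Put $\overline R(f)=\mathbb E\,\mu_G\{\mathbf Q':Yf(\mathbf Q')\le\nu/2\}$. By (C2),

$$\operatorname{err}_0(f)-e^{-\ell}\le\overline R(f)\le\operatorname{err}_\nu(f)+e^{-\ell}.$$

The expected objective of Algorithm 1 is within $2e^{-\ell}$ of $\overline R(f)$. For indicators of a class of VC dimension $V$, multiplied by a common weight $\omega$, the expected supremum deviation of empirical means is at most $C\sqrt{V\mathbb E\omega^2/n}$ (van der Vaart & Wellner, 1996, Theorems 2.6.4 and 2.14.1). Comparing the empirical minimizer with any fixed $f$ bounds the excess error by

$$6e^{-\ell}+C\sqrt{V\mathbb E\omega^2/n}.$$

Take $\ell=\Psi/(2C_p)$, which we may assume is at least one. Then $m\ge C_p\ell\sqrt M$ and $C_p^2\ell^2M/m\le\frac14\log n$. The second term is at most $C\sqrt Vn^{-3/8}\le C\sqrt Ve^{-\ell}$, which proves the first assertion. For the second, take $\ell=\log n$ and $\omega=1$. □

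## B Lower Bounds and Proofs

### B.1 Random graphs in the hard family

We use the notation of Section 4. Put $\Delta=\delta\nu t_*$, so that

$$12M^{-1/2}\le\Delta/\sqrt{t_*}\le17M^{-1/2}.\tag{9}$$

Write $t=t_*(1+v)$. For $|v|\le1$,

$$|dz_K/dv|=\{1+(1+v)/K\}^{-K-1}\in[e^{-4},1].$$

By (3), $\phi$ is decreasing, vanishes at $t_*$, and satisfies $c/\delta\le|d\phi/dv|\le1/(8\delta)$ for $|v|\le\delta$. Hence there is an absolute $A_0\ge1$ such that, for small $c_0$:

- a *central* graph, with $|t-t_*|\le\Delta$, has $f_+>\nu$ and $f_-<-\nu$;
- a *left* graph, with $t\le t_*-A_0\Delta$, has both scores above $\nu$;
- a *right* graph, with $t\ge t_*+A_0\Delta$, has both scores below $-\nu$.

The small constants $c_1,c_2$ below are chosen after $A_0$, and $c_0$ is chosen after them. In particular, we may assume $4A_0\Delta\le t_*\le1/8$.

Define the window $\mathcal W=\{t:|t-t_*|<2A_0\Delta\}$. For $t\in[0,1]\setminus\mathcal W$ or $t=t_*$, make each slot a bridge independently with probability $t$. Condition the graph to be left, central, or right according as $t<t_*$, $t=t_*$, or $t>t_*$. Call the resulting law $\mathsf G_t$. By Chernoff's inequality, monotonicity in $t$, and (9), the conditioning removes probability at most $2e^{-cN/M}$. For large $C_0$, this is at most $n^{-5}/2$.

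### B.2 Matching moments

We use the trigonometric Remez inequality (Borwein & Erdélyi, 1995, Theorem 5.1.2). If a real trigonometric polynomial of degree at most $D$ is bounded by one on $[-\pi,\pi)$ outside a set of measure $s\le\pi/2$, then it is bounded everywhere by $e^{4Ds}$.

For an interval $\mathcal I=[t_-,t_+]$, the *angular size* of the window is the measure of those $\vartheta\in[-\pi,\pi)$ for which $\frac{t_++t_-}2+\frac{t_+-t_-}2\cos\vartheta\in\mathcal W$.

**Lemma B.1.** *Suppose $t_*\in\mathcal I$ and the angular size is at most $s\le\pi/2$. There are probability measures $\mu_0,\mu_1$ on $\mathcal I$ with equal moments through order $D$, such that $\mu_0(\mathcal W)=0$ and the restriction of $\mu_1$ to $\mathcal W$ is an atom at $t_*$ of mass $\eta\ge e^{-4Ds}$.*

*Proof.* Equip the polynomials of degree at most $D$ with the supremum norm on $\mathcal I\setminus\mathcal W$. By the Remez inequality, evaluation at $t_*$ has norm at most $e^{4Ds}$. The Hahn–Banach and Riesz theorems represent it by a signed measure $\chi=\chi_+-\chi_-$ on $\mathcal I\setminus\mathcal W$ with $\|\chi\|_1\le e^{4Ds}$. Testing on constants gives $\|\chi_+\|_1=1+\|\chi_-\|_1$. Take $\eta=1/\|\chi_+\|_1$ and $\mu_0=\eta\chi_+$, and let $\mu_1$ be $\eta\chi_-$ plus an atom of mass $\eta$ at $t_*$. □

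**Lemma B.2.** *Let $0<\lambda\le\frac1{50}\min\{1,\sqrt{D/m}\}$ and $\mathcal I_\lambda=\{t\ge0:|\sqrt t-\sqrt{t_*}|\le\lambda\}$. Suppose that probability measures $\mu_0,\mu_1$ on $(\mathcal I_\lambda\setminus\mathcal W)\cup\{t_*\}$ have equal moments through order $D$. Then views from the two mixtures $\int\mathsf G_t\,d\mu_i(t)$ have total variation distance at most*

$$e^{-3D/2}\mathbf 1\{D<m\}+n^{-5}.$$

*Proof.* Removing the conditioning costs at most $n^{-5}$. A view can then be generated from $m$ independent Bernoulli$(t)$ variables $b_i$ by a rule that does not depend on $t$.

Let $t_+\le1/2$ be the right endpoint of $\mathcal I_\lambda$. This interval has length at most $4\lambda\sqrt{t_+}$. The likelihood ratio of the $b_i$ relative to the parameter $t_+$ is

$$\prod_{i=1}^m\Big\{1+\frac{(t-t_+)(b_i-t_+)}{t_+(1-t_+)}\Big\}.$$

By orthogonality, the squared $L^2$ distance between the two mixture likelihood ratios is

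$$\sum_{l=D+1}^m\binom ml\frac{\{\int(t-t_+)^l\,d(\mu_1-\mu_0)\}^2}{\{t_+(1-t_+)\}^l}\le4\sum_{l=D+1}^m\Big(\frac{32em\lambda^2}{l}\Big)^l\le e^{-3D}\mathbf 1\{D<m\}.$$

The last step uses $32em\lambda^2/l\le32e/2500$. Cauchy–Schwarz gives the claim. □

### B.3 Proofs of Theorem 3.3 and Corollary 3.4

*Part (a).* Put $D=\min\{m,\lceil3\log n\rceil\}\le4\log n$. Suppose first that $m\le c_1MD$. Take $\lambda=\frac1{50}\sqrt{D/m}$ and write $\mathcal I_\lambda=[t_-,t_+]$. Checking the cases $\lambda\le\sqrt{t_*}$ and $\lambda>\sqrt{t_*}$ separately gives

$$(t_*-t_-)(t_+-t_*)\ge\lambda^2t_*,$$

and shows that each factor is at least $\min\{\lambda\sqrt{t_*},t_*\}$. By (9), this minimum is at least $4A_0\Delta$ when $c_1$ is small. On the window we therefore have

$$|d\vartheta/dt|=\{(t-t_-)(t_+-t)\}^{-1/2}\le2/(\lambda\sqrt{t_*}).$$

The angular size is at most

$$s=\frac{16A_0\Delta}{\lambda\sqrt{t_*}}\le C\sqrt{\frac m{DM}}\le\frac18.$$

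Lemma B.1 gives $\mu_0,\mu_1$ with $\eta\ge e^{-D/2}\ge n^{-2}$ and $\eta\ge e^{-C\sqrt{mD/M}}$. Since $D\le\min\{m,4\log n\}$, these bounds together give $\eta\ge e^{-C\Psi}$.

In population $+$, the label is uniform. Draw $t\sim\mu_1$ when $Y=1$ and $t\sim\mu_0$ when $Y=-1$, and then draw $G\sim\mathsf G_t$. Population $-$ is obtained by reversing all labels. By Lemma B.2, the two training samples have total variation distance at most

$$ne^{-3D/2}\mathbf 1\{D<m\}+n^{-4}\le2\eta/n^2\le\eta/4.$$

The errors of any fixed classifier in the two populations sum to at least one. The two expected errors of any learner therefore sum to at least $1-\eta/4$.

Central graphs have probability $\eta/2$, and $f_\pm$ classifies them with margin in population $\pm$. On all other graphs the two networks agree with margin. The margin error of $f_+$ in population $+$ and that of $f_-$ in population $-$ thus sum to $1-\eta/2$. One of the two excess errors is at least $\eta/8$.

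Now suppose $m>c_1MD$. For small $c_0$ we have $c_1M\ge1$, so $D<m$. It follows that $m\ge3c_1M\log n$ and $\Psi\ge c\log n$. Put mass $1-1/(2n)$ on a fixed left graph with label $1$. Put the remaining mass on a fixed central graph, with label $\pm1$ in population $\pm$. Both populations have optimal margin error zero. With probability at least $1/2$, the central graph is absent from the training sample. One of the expected errors is therefore at least $1/(8n)\ge\frac18e^{-C\Psi}$.

*Part (b).* Let $m\le c_2M\log n$, $D=\lceil3\log n\rceil$, and $\lambda=1/(50\sqrt{c_2M})$. For small $c_0$, this $\lambda$ satisfies the hypothesis of Lemma B.2 and is at most $\sqrt{t_*}$. The interval $[t_*,t_*+\lambda\sqrt{t_*}]$ and its reflection about $t_*$ then lie in $\mathcal I_\lambda$.

By (9), the window covers a fraction at most $C\sqrt{c_2}$ at one end of this interval. Its angular size is therefore at most $Cc_2^{1/4}\le1/64$. Lemma B.1 gives measures $\mu_0^R,\mu_1^R$ with $\eta\ge n^{-1/4}$. Their reflections $\mu_0^L,\mu_1^L$ also have equal moments through order $D$.

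Take uniform labels, with $t$ drawn as follows.

| Population | $Y=1$ | $Y=-1$ |
|---|---|---|
| $+$ | $\mu_1^L$ | $\mu_0^R$ |
| $-$ | $\mu_0^L$ | $\mu_1^R$ |

The score $f_\pm$ has zero margin error in population $\pm$. By Lemma B.2, the training samples have total variation distance at most $1/2$. Both populations give weight $\eta/2$ to the law $\mathsf G_{t_*}$, with opposite labels. The errors of any fixed classifier thus sum to at least $\eta/2$, and the expected errors of any learner sum to at least $\eta/4$. One of them is at least $n^{-1/4}/8$.

*Part (c).* Take a uniform label and $G\sim\mathsf G_t$ with $t=t_*-2A_0\Delta Y$. Both networks have zero margin error. The two Bernoulli laws have Kullback–Leibler divergence at most $C\Delta^2/t_*\le C/M$. By Pinsker's inequality, the two view laws have total variation distance at most $C\sqrt{m/M}+n^{-5}$. This is at most $1/3$ when $m\le cM$, and then every rule has error at least $1/3$. □

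*Proof of Corollary 3.4.* By Theorem 3.2, it suffices that $\Psi\ge C'\log(1/\eta)$ for a constant $C'$ depending on $p$ and $V$. By Theorem 3.3(a) and $\eta\le1/16$, it is necessary that $\Psi\ge c\log(1/\eta)$. For $p>2$, pad the features and $W_A$ with zeros. The assumption on $n$ handles the first term of $\Psi$. Solving the other two inequalities for $m$ gives the stated order. □
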